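# Following Active Sets with Momentum: The Optimal Rate of the Heavy Ball Method at Minimizers with a Slope Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal methods identify the active manifold of a nonsmooth problem. Explicit subgradient steps jump across it, and are slow. We show that one momentum term changes this. Start near a minimizer of a Lipschitz, weakly convex function that has a *slope gap* and a quadratic growth property. Then the heavy ball subgradient method, with coefficients fixed in advance from the constants of the problem, converges at the rate $e^{-c\sqrt k}$ without using function values. This covers nondegenerate partly smooth minimizers with quadratic growth. If a predetermined sequence of small vectors is added to the subgradients, it also covers every convex piecewise $C^2$ function with quadratic growth, with no nondegeneracy, constraint qualification or active manifold. For predetermined positive steps and nonnegative momentum, the exponent $\sqrt k$ is optimal among bounds valid at every iteration, and momentum coefficients at most one cannot guarantee $O(k^{-p})$ for any $p>2$. For the plain subgradient method we give a planar example on which no choice of step sizes beats $1/k$.

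*Key words:* Nonsmooth Optimization, Active Set Identification, Partly Smooth, Degeneracy, Heavy Ball Method, Lower Bounds

## 1. Introduction

Consider a function
$$f(x)=\max_{i=1,\dots,m} f_i(x),$$
with $C^2$ pieces $f_i:\mathbf R^n\to\mathbf R$, near a minimizer $\bar x$. At some points the active gradients have a convex combination of length $O(|x-\bar x|)$. We call the set of these points the *active set*. At all other nearby points, every such combination has length bounded away from zero. Under the classical second-order conditions the active set is a manifold. In general it can have corners and cusps.

Hare and Lewis [1] showed that gradient projection, Newton-like methods and the proximal point method identify the active manifold in finitely many iterations, for prox-regular, partly smooth problems. They also showed that identification can fail at a degenerate minimizer. They left aside step sizes and convergence. Moreover, their theorem on subgradient steps assumes that the subgradients converge, which is not to be expected when the objective has a kink along the manifold.

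We ask how much benefit an explicit subgradient method can draw from an active set that it need never land on. We study Polyak's heavy ball iteration [2],
$$x_{k+1}=x_k+\beta_k(x_k-x_{k-1})-s_k(w_k-\xi_k),\qquad w_k\in\partial f(x_k),\quad x_{-1}=x_0. \tag{1}$$
A *schedule* is a sequence of step sizes $s_k>0$, momentum coefficients $\beta_k\ge0$ and *dither* vectors $\xi_k\in\mathbf R^n$, all fixed before the run. Thus the method stores two vectors, evaluates no function values and performs no tests.

Our assumption, that of a *gapped minimizer*, is the dichotomy described above together with a quadratic growth property (Definition 2.1). We prove the following.

- A schedule depending on the dimension and the constants of the minimizer gives $|x_k-\bar x|\le Ce^{-c\sqrt k}$ from all nearby starting points. If the active set is a $C^2$ manifold, no dither is needed and the dimension plays no role (Theorem 2).
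- In each dimension, one schedule nearly attains this rate, along the iterations $k=2^e$, for all Lipschitz convex functions with a slope gap and quadratic growth, from every starting point (Theorem 6).
- No schedule improves the exponent $\sqrt k$ at every iteration, even on a two-parameter family in the plane. Schedules with $\beta_k\le1$ cannot even guarantee $O(k^{-p})$ for $p>2$ (Theorem 7).
- With neither momentum nor dither, a nondegenerate planar example forces $|x_k-\bar x|\ge c/k$ for every choice of step sizes, however adaptive (Example 4.1).

On that example, momentum therefore reduces the number of iterations needed for accuracy $\epsilon$ from at least order $1/\epsilon$ to $O(\log^2(1/\epsilon))$.

For Lipschitz convex functions with quadratic growth, the standard guarantee for the subgradient method is $|x_k-\bar x|=O(k^{-1/2})$; see [3]. Faster methods for unknown nonsmooth structure have been adaptive.

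- The $\mathcal{VU}$-algorithm of Mifflin and Sagastizábal [4] converges superlinearly in its serious steps.
- The closest result to ours is due to Davis and Jiang [5]. Their randomized, parameter-free method needs $O(\log^3(1/\epsilon))$ function and subgradient evaluations locally. It assumes quadratic growth, a smooth active manifold and two further regularity conditions along that manifold.
- Zhang and Sra [6] obtain linear convergence for convex piecewise smooth functions with quadratic growth. They use function values, store at least as many cuts as there are pieces, and solve a quadratic program at each step.

We know of no earlier rate faster than polynomial for iteration (1) on either of these classes of functions.

Our schedules are conceptual. We do not optimize their constants, which in the dithered case are exponential in the dimension.

### 1.1. Notation

We write $|\cdot|$ for the Euclidean norm and $B_r$ for the closed ball of radius $r$ about $\bar x$. A function $f$ is *$\rho$-weakly convex* on a convex set if $f+\frac\rho2|\cdot|^2$ is convex there. Such functions are prox-regular, and on an open convex set their subgradients satisfy
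$$f(z)\ge f(x)+\langle w,z-x\rangle-\tfrac\rho2|z-x|^2\qquad(w\in\partial f(x)). \tag{2}$$
The *slope* of $f$ at $x$ is $|\nabla f|(x):=\operatorname{dist}(0,\partial f(x))$. We say that $f$ has *quadratic growth* at $\bar x$ if $f(x)\ge f(\bar x)+\mu|x-\bar x|^2$ near $\bar x$ for some $\mu>0$.

## 2. Definitions and Tools

Throughout this section, $f$ is $L$-Lipschitz and $\rho$-weakly convex, with $\rho>0$, on a convex neighbourhood of a closed ball $B$ centred at $\bar x$. The point $\bar x$ minimizes $f$ on $B$.

**Definition 2.1 (Gapped Minimizer)** *The minimizer $\bar x$ is* gapped *if there are $\delta,\Lambda,\mu>0$ such that, for all $x\in B$:*

*(i) (slope gap) either $|\nabla f|(x)>2\delta$ or $|\nabla f|(x)\le\Lambda|x-\bar x|$;*

*(ii) (growth) $\langle w,x-\bar x\rangle\ge\mu|x-\bar x|^2$ for all $w\in\partial f(x)$ with $|w|\le\delta$.*

*The* active set *is the closed set $\mathcal M:=\{x\in B:|\nabla f|(x)\le2\delta\}$. The* constants *of $\bar x$ are $L,\rho,\delta,\Lambda,\mu$ and the radius of $B$.*

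The set $\mathcal M$ contains $\bar x$ and is identifiable in the sense of Drusvyatskiy and Lewis [7]. Condition (i) asks only that the slope be $O(|x-\bar x|)$ on it. For convex $f$, quadratic growth implies (ii).

We will use an observation from Lewis and Tian [8]. Given $\delta>0$ and $x$ near $\bar x$, let $z$ minimize $f+2\delta|\cdot-x|$ over $B$. Comparison with $x$ gives the first two inequalities below. They show that $z$ is interior to $B$, and the optimality condition then gives the third:
$$2\delta|z-x|\le f(x)-f(z)\le L|x-\bar x|,\qquad|\nabla f|(z)\le2\delta. \tag{3}$$

**Example 2.1 (Piecewise Smooth Functions)** Suppose $f$ is convex, has quadratic growth at $\bar x$, and near $\bar x$ is a continuous selection of $C^2$ functions $f_1,\dots,f_m$. Then $\partial f(x)=\operatorname{conv}\{\nabla f_i(x):i\in I(x)\}$ for some index set $I(x)$ [9, Prop 4.3.1].

If $0\in\operatorname{conv}\{\nabla f_i(\bar x):i\in I(x)\}$, the slope at $x$ is $O(|x-\bar x|)$. Otherwise it is bounded away from zero for $x$ near $\bar x$, since there are finitely many index sets. Hence $\bar x$ is gapped.

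For instance, $\max\{u^2+v^2,2|v|\}$ has a gapped minimizer whose active set is a double cusp. Lewis and Pirani [10, Ex 4.7] show that this function violates the growth condition proposed for Goldstein-type methods. □

**Example 2.2 (Partly Smooth Functions)** Suppose $f$ has quadratic growth at $\bar x$, that $0\in\operatorname{rint}\partial f(\bar x)$, and that $f$ is partly smooth at $\bar x$ relative to a $C^2$ manifold $\mathcal N$ [11]. Partial smoothness means here that $f|_{\mathcal N}$ is $C^2$, that $\partial f$ is continuous at $\bar x$ relative to $\mathcal N$, and that the affine hull of $\partial f(\bar x)$ is parallel to the normal space. For a semialgebraic weakly convex function, these conditions hold at every local minimizer of almost every linear perturbation [12].

By [1, Thm 1], any sequence converging to $\bar x$ with slopes tending to zero eventually lies in $\mathcal N$. So for small $\delta$, the slope exceeds $2\delta$ at all points near $\bar x$ outside $\mathcal N$.

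Let $\tilde f$ be a $C^2$ extension of $f|_{\mathcal N}$ with $\nabla\tilde f(\bar x)=0$. It is $2\delta$-Lipschitz near $\bar x$. The point $z$ in (3) lies in $\mathcal N$, so
$$f(x)\ge\tilde f(z)+2\delta|z-x|\ge\tilde f(x).$$
Hence $\nabla\tilde f(x)\in\partial f(x)$ for $x\in\mathcal N$ near $\bar x$. This proves (i), and shows that $\mathcal M=\mathcal N$ locally.

If $w\in\partial f(x)$ and $|w|\le\delta$, then $x\in\mathcal N$ and $w-\nabla\tilde f(x)$ is normal to $\mathcal N$ at $x$. Taylor expansion gives
$$\langle w,x-\bar x\rangle\ge2\big(f(x)-f(\bar x)\big)-(C\delta+o(1))|x-\bar x|^2,$$
where $C$ depends only on $\mathcal N$. Thus (ii) holds for small $\delta$. □

From now on $\bar x$ is a gapped minimizer. After scaling $f$ and decreasing $\delta$ and $\mu$, we assume $L=1$ and $\delta,\mu\le1$. Our first lemma extends the proximal aiming inequality of Davis, Drusvyatskiy and Jiang [13] from manifolds to active sets.

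**Lemma 1** *There is $K\ge1$, depending only on the constants of $\bar x$, such that for all small $r>0$,*
$$\langle w,x-y\rangle\ge\delta\operatorname{dist}(x,\mathcal M)-Kr|x-y| \tag{4}$$
*whenever $x\in B_{10r}$, $w\in\partial f(x)$ and $y\in\mathcal M\cap B_{10r}$.*

**Proof:** Take $z$ as in (3), so that $z\in\mathcal M$ and $|z-y|=O(r)$. There is a subgradient at $y$ of norm at most $10\Lambda r$. By (2), for some constant $K_0$,
$$f(z)\ge f(y)-K_0r\,(|z-x|+|x-y|).$$
If $K_0r\le\delta$, adding the first inequality of (3) gives $f(x)-f(y)\ge\delta|z-x|-K_0r|x-y|$. Finally, (2) gives $\langle w,x-y\rangle\ge f(x)-f(y)-10\rho r|x-y|$. □

A manifold extends both ways from each of its points. The next definition isolates the part of this property that we need.

**Definition 2.2 (Balanced Point)** *Let $0<\kappa\le1$. A point $y\in\mathcal M$ is* $\kappa$-balanced *on an interval of positive numbers if, for each $y'\in\mathcal M$ with $t:=|y'-y|$ in that interval, there is $y''\in\mathcal M$ with*
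$$|y''-y|\le t\quad\text{and}\quad\langle y''-y,\;y'-y\rangle\le-\kappa t^2 .$$

Suppose $\mathcal M$ is a $C^2$ manifold around $\bar x$. Then there is $t_+>0$ such that every $y\in\mathcal M\cap B_{t_+}$ is $\frac14$-balanced on $(0,t_+]$. Indeed, $y-\frac12(y'-y)$ lies within $O(t^2)$ of $\mathcal M$, and we may take a nearest point as $y''$.

## 3. Algorithms

### 3.1. The Heavy Ball Method

Our method runs in cycles.

1. The step sizes fall geometrically, without momentum. This brings the iterate very close to a balanced point of $\mathcal M$.
2. The step sizes rise geometrically, with a slightly larger momentum coefficient. The velocity becomes a multiple of a very short convex combination of subgradients.
3. One momentum step travels a long way along that combination.

Several ingredients have precedents. Geometrically falling steps for sharp problems go back to Shor and Goffin [14]. Cancelling normal components by combining nearby subgradients is central to [5]. The rising phase resembles the perceptron iteration [15] and beta-encoders [16]. Alternating short damping steps with a long extrapolation is the idea of projective integration [17].

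**Theorem 2** *Let $\bar x$ be a gapped minimizer of $f$. There are a schedule and numbers $r_*,C,c>0$, depending only on $n$ and the constants of $\bar x$, with the following property. If $|x_0-\bar x|\le r_*$, then for every choice of subgradients the iterates (1) satisfy*
$$|x_k-\bar x|\le Ce^{-c\sqrt k}\quad\text{for all }k.$$
*If $\mathcal M$ is a $C^2$ manifold around $\bar x$, one can take all $\xi_k=0$, and the dependence on $n$ is replaced by dependence on $t_+$.*

The proof needs three lemmas. Thresholds for "small $r$", and constants in $O(\cdot)$, depend only on the quantities named in the theorem. Put $R:=8/\delta$.

### 3.2. Falling Step Sizes

**Lemma 3** *Let $0<\gamma\le3/R^2$ and let $r$ be small. Suppose $x\in B_{2r}$, $\operatorname{dist}(x,\mathcal M)\le Rs$, $w\in\partial f(x)$ and $|\xi|\le\delta/4$. Then $x^+=x-s(w-\xi)$ satisfies $\operatorname{dist}(x^+,\mathcal M)\le R(1-\gamma)s$.*

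**Proof:** Let $y$ be a nearest point to $x$ in $\mathcal M$, and let $d=|x-y|$. If $Kr\le\delta/4$, then (4) gives $\langle w-\xi,x-y\rangle\ge\delta d/2$. Hence
$$|x^+-y|^2\le d^2-\delta sd+2s^2 .$$
The right side is convex in $d$. On $[0,Rs]$ it is therefore at most $(R^2-6)s^2\le R^2(1-\gamma)^2s^2$. □

At a degenerate minimizer, these steps could end at an edge of $\mathcal M$. The dither prevents this. Set
$$\alpha:=\frac{\delta}{32\sqrt n},\qquad\gamma:=\frac\alpha R,$$
and let $P$ be the least integer with $\zeta:=(1-\gamma)^P\le1/(8\sqrt n)$. The *standard dither* is constant on consecutive blocks of $P$ iterations. From block to block it runs cyclically through the $2n$ signed coordinate vectors, scaled to length $\delta/4$.

**Lemma 4** *Let $r$ be small and $s_i=s_0(1-\gamma)^i$, with $s_0\le r$. Suppose $x_0,\dots,x_T\in B_{2r}$ are generated by (1) with no momentum and the standard dither, and that $\operatorname{dist}(x_0,\mathcal M)\le Rs_0$. Then any nearest point $y$ to $x_T$ in $\mathcal M$ is $\kappa$-balanced on $[A_0s_T,s_0]$, where*
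$$\kappa:=\alpha^2\zeta^{2n},\qquad A_0:=2/(\gamma\alpha\zeta^{2n+1}).$$

**Proof:** Put $S_i:=s_i/\gamma=\sum_{l\ge i}s_l$. Lemma 3 gives $\operatorname{dist}(x_i,\mathcal M)\le Rs_i=\alpha S_i$.

Take $y'\in\mathcal M$ with $t=|y'-y|\in[A_0s_T,s_0]$, and put $e=(y'-y)/t$. One of the dither vectors has inner product at least $\delta/(4\sqrt n)=8\alpha$ with $e$. Let $k$ be the first index that begins a block using this vector and satisfies $2S_k\le\alpha t$. The vector recurs every $2nP$ iterations and $2S_0>\alpha t$, so
$$\zeta^{2n}\alpha t\le2S_k\le\alpha t. \tag{5}$$
By the choice of $A_0$ we have $\zeta S_k\ge S_T$, so this block is completed by time $T$.

Let $y''$ be a nearest point to $x_k$ in $\mathcal M$. The points $y''$ and $x_k,\dots,x_T$ all lie within $(\frac54+2\alpha)S_k\le\alpha t$ of $y$. For $k\le i<T$, inequality (4) applied to $x_i$ and $y'$ gives
$$t\langle w_i,e\rangle=\langle w_i,y'-x_i\rangle+\langle w_i,x_i-y\rangle\le2Krt+\alpha t\le2\alpha t .$$
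The steps in the chosen block sum to $(1-\zeta)S_k$, and the later steps sum to at most $\zeta S_k$. Therefore
$$\langle x_T-x_k,e\rangle=\sum_{i=k}^{T-1}s_i\langle\xi_i-w_i,e\rangle\ge\big(8\alpha(1-\zeta)-\tfrac\delta4\zeta-2\alpha\big)S_k\ge4\alpha S_k .$$
It follows that $\langle y-y'',e\rangle\ge2\alpha S_k$. By (5), $\langle y''-y,y'-y\rangle\le-\alpha^2\zeta^{2n}t^2$. □

When $\mathcal M$ is a $C^2$ manifold, we use no dither and instead set $\gamma=3/R^2$, $\kappa=\frac14$ and $A_0=0$.

### 3.3. Rising Step Sizes

Define
$$A:=\max\{4A_0,\;5(R+4)/\kappa\},\qquad q:=8RA/\kappa,\qquad\nu:=1+1/q .$$
For small $r$, let $N=N(r)$ be the largest integer with $Krq\nu^N\le1$. Thus $N=O(\log(1/r))$.

**Lemma 5** *Let $r$ be small and $\sigma_i=\sigma q^i$, where $\sigma>0$ and $\sigma_N\le r^3$. Suppose $y\in\mathcal M\cap B_{2r}$ is $\kappa$-balanced on $[A\sigma/4,\,2A\sigma_N]$, and $|x_0-y|\le R\sigma$. Run $N$ steps of (1) without dither, using*
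$$s_i=\sigma_{i+1},\qquad\beta_0=0,\qquad\beta_i=q+1\quad(i\ge1).$$
*Then $|x_i-y|\le A\sigma_i$ for all $i\le N$. Moreover $x_N-x_{N-1}=-Wd$, where $W=\sigma_Nq(\nu^N-1)$ and $d$ is a convex combination of $w_0,\dots,w_{N-1}$ with $|d|\le8AKr$.*

**Proof:** Solving the recursion gives
$$x_{i+1}-x_i=-\sigma_{i+1}\sum_{l\le i}\nu^{i-l}w_l. \tag{6}$$
Summing, we obtain
$$x_i=x_0-\sum_{l<i}h_{il}w_l,\qquad\text{where }0\le h_{il}\le2\sigma_i\nu^{i-1-l}.$$
By the choice of $N$,
$$Kr\sum_{l<i}h_{il}\le2\sigma_i\qquad(i\le N). \tag{7}$$

Put $Z_i=(x_i-y)/\sigma_i$. Then $|Z_0|\le R$ and $|Z_1|\le R+1\le A$. Suppose $1\le i<N$ and $|Z_l|\le A$ for all $l\le i$. The recursion reads
$$Z_{i+1}=\Big(1+\frac2q\Big)Z_i-\frac{q+1}{q^2}Z_{i-1}-w_i .$$
With $b:=\kappa/R=\delta\kappa/8$, this gives
$$|Z_{i+1}|\le|Z_i-w_i|+4A/q=|Z_i-w_i|+b/2. \tag{8}$$
If $|Z_i|\le A/2$, then $|Z_{i+1}|\le A$ follows at once. So assume $|Z_i|>A/2$. We claim that
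$$\operatorname{dist}(x_i,\mathcal M)>\tfrac\kappa4|x_i-y|. \tag{9}$$

Suppose not, and let $y'$ be a nearest point to $x_i$ in $\mathcal M$. Then $t=|y'-y|$ lies in $[\frac38A\sigma_i,\frac54A\sigma_i]$, and $|x_i-y'|\le\kappa t/3$. Take $y''$ from Definition 2.2. Then
$$\langle x_i-y,\;y''-y\rangle\le-\tfrac23\kappa t^2\le-\tfrac14\kappa A\sigma_it. \tag{10}$$

On the other hand, (4) applied to $x_l$ and $y''$ shows that, for $l<i$,
$$\langle w_l,y''-y\rangle\le Kr|x_l-y''|+|x_l-y|\le2|x_l-y|+Krt .$$
The earlier iterates are much closer to $y$ than $x_i$ is, so
$$\sum_{l<i}h_{il}|x_l-y|\le\frac{2A\sigma_i^2}{q}\sum_{j\ge0}\Big(\frac\nu q\Big)^j\le\sigma_i^2 .$$
Using (7) and $t\ge\sigma_i$, we obtain
$$\langle x_i-y,\;y''-y\rangle\ge-R\sigma t-2\sigma_i^2-2\sigma_it\ge-(R+4)\sigma_it .$$
This contradicts (10), because $\kappa A\ge5(R+4)$. Hence (9) holds.

Now apply (4) to $x_i$ and $y$ itself. If $Kr\le b$, then (9) gives $\langle w_i,Z_i\rangle\ge b|Z_i|$. Since $|Z_i|\ge1/b$,
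$$|Z_i-w_i|^2\le|Z_i|^2-2b|Z_i|+1\le(|Z_i|-b/2)^2 .$$
By (8), $|Z_{i+1}|\le|Z_i|\le A$. This completes the induction.

Finally, (6) gives $x_N-x_{N-1}=-Wd$ with $d$ a convex combination. We have $|x_N-x_{N-1}|\le2A\sigma_N$. For small $r$, maximality of $N$ gives $W\ge\sigma_N/(4Kr)$. Hence $|d|\le8AKr$. □

### 3.4. Cycles

**Proof of Theorem 2:** Set
$$D:=10AK,\qquad\eta:=\frac{\mu\gamma}{2D^2},\qquad\theta:=1-\frac{\eta\mu}4 .$$
For small $r$, the *cycle at level $r$* consists of the following predetermined iterations.

**(a)** Use no momentum, no dither and the steps $s_i=\eta Dr(1-\gamma)^i$, for as long as $s_i>r^2$.

**(b)** Continue the same sequence of steps, now with the standard dither (or none, in the manifold case). Stop before the first step size $\sigma$ with $\sigma q^N\le r^3$.

**(c)** Perform the $N$ iterations of Lemma 5 with this $\sigma$.

**(d)** Perform one iteration with momentum $\eta/W$, step size $\sigma_N$ and no dither.

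The cycle has $O(\log(1/r))$ iterations. Suppose it starts at a point $x$ with
$$|x-\bar x|\le r,\qquad\operatorname{dist}(x,\mathcal M)\le\eta Dr. \tag{11}$$
We show that it stays in $B_{2r}$ and ends at a point satisfying (11) with $\theta r$ in place of $r$.

In phase (a), inequality (2) and minimality of $\bar x$ give
$$|x_{i+1}-\bar x|^2\le(1+\rho s_i)|x_i-\bar x|^2+s_i^2 .$$
Here $\sum s_i=O(r)$ and $\sum s_i^2\le\eta^2D^2r^2/\gamma=\eta\mu r^2/2$. Phase (b) moves the iterate by $O(r^2)$. So throughout (a) and (b), the squared distance to $\bar x$ is at most
$$\big(1+\tfrac12\eta\mu+O(r)\big)r^2. \tag{12}$$

By Lemma 3, phase (b) ends within $R\sigma$ of a nearest point $y\in\mathcal M$. The first step of (b) has size at least $(1-\gamma)r^2\ge2A\sigma_N$, and $A\ge4A_0$. Lemma 4 therefore shows that $y$ is $\kappa$-balanced on $[A\sigma/4,2A\sigma_N]$. In the manifold case this holds automatically.

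Lemma 5 now applies. All iterates of phase (c) lie within $O(r^3)$ of $y$. In particular the last one, $\hat x$, also obeys (12). Phase (d) produces
$$x^+=\hat x-\eta d+O(r^3),\qquad|d|\le8AKr .$$

We next show that $d$ is nearly a subgradient at $\hat x$. Averaging (2) over the iterates of phase (c) gives
$$f(z)\ge f(\hat x)+\langle d,z-\hat x\rangle-\tfrac\rho2|z-\hat x|^2-O(r^3)\qquad(z\in B).$$
Let $z$ minimize $f-\langle d,\cdot\rangle+\rho|\cdot-\hat x|^2$ over $B$. Comparison with $\hat x$ shows that $|z-\hat x|=O(r^{3/2})$. Hence $d-2\rho(z-\hat x)$ is a subgradient of $f$ at $z$, of norm $O(r)$. Definition 2.1(ii) yields
$$\langle d,\hat x-\bar x\rangle\ge\mu|\hat x-\bar x|^2-O(r^{5/2}).$$
Since $\eta^2D^2\le\eta\mu/2$, we conclude from (12) that
$$|x^+-\bar x|^2\le(1-2\eta\mu)|\hat x-\bar x|^2+\eta^2D^2r^2+O(r^{5/2})\le\big(1-\eta\mu+O(\sqrt r)\big)r^2\le\theta^2r^2 .$$
Also
$$\operatorname{dist}(x^+,\mathcal M)\le|x^+-y|\le8\eta AKr+O(r^3)\le\eta D\theta r .$$
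This proves the claim.

Fix a small $r_0$, and concatenate the cycles at levels $r_j=\theta^jr_0$ for $j=0,1,\dots$. Each cycle begins with zero momentum. Condition (11) holds initially if $|x_0-\bar x|\le r_*:=\eta Dr_0$. Cycle $j$ lies in $B_{2r_j}$ and ends by iteration $O((j+1)^2)$. The bound follows. □

### 3.5. One Schedule for Many Problems

For convex functions, restarts remove the need to know the constants or to start near the solution.

**Theorem 6** *Fix $n$ and positive numbers $\omega(k)\to\infty$. There is a single schedule with the following property. Let $f:\mathbf R^n\to\mathbf R$ be Lipschitz and convex, with a minimizer $\bar x$ that has quadratic growth and a slope gap. Then, for every starting point and every choice of subgradients,*
$$|x_k-\bar x|\le e^{-\sqrt k/\omega(k)}$$
*whenever $k$ is a sufficiently large power of two.*

**Proof:** For each integer $m\ge1$, Theorem 2 gives a schedule $\Sigma_m$ that serves all gapped minimizers for which $L,\rho,\Lambda,1/\delta,1/\mu$ and the reciprocal of the radius of $B$ are at most $m$. Its first $k$ iterations meet $O_m(\sqrt k)$ cycles.

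Take $r_0$ small. Then the steps in (a) and (b), the coefficients in (7), and $\eta+\sigma_N$ sum to at most one. So on *any* $L$-Lipschitz function, a full or partial cycle moves the iterate by at most $L+1$.

Epoch $e\ge1$ consists of the iterations $2^e\le k<2^{e+1}$. Its first half uses plain subgradient steps of size $s=2^{-e/4}$. Its second half uses the beginning of $\Sigma_{m(e)}$. Choose $m(e)\to\infty$ so slowly that, for all large $e$:

- the second half meets at most $2^{3e/5}$ cycles;
- the radius $r_*$ of $\Sigma_{m(e)}$ is at least $2\cdot2^{-e/12}$;
- the bound of Theorem 2 after $2^{e-1}$ iterations is at most $e^{-\sqrt k/\omega(k)}$, where $k=2^{e+1}$.

This is possible because each condition holds for fixed $m$ and all large $e$.

Write $\Delta$ for the current distance to $\bar x$. Convexity and quadratic growth give $f(x)-f(\bar x)\ge\mu'\min\{\Delta,\Delta^2\}$ everywhere, for some $\mu'>0$. A plain step therefore satisfies
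$$\Delta_+^2\le\Delta^2-2s\mu'\min\{\Delta,\Delta^2\}+s^2L^2 .$$
In particular, the first half of epoch $e$ increases $\Delta$ by at most $L2^{e/4}$. Hence $\Delta=O(2^{3e/5})$ at the start of epoch $e$.

For large $e$, a plain step reduces $\Delta$ by at least $\mu's^{4/3}/2$ if $\Delta\ge s^{1/3}$, and otherwise gives $\Delta_+\le2s^{1/3}$. The available reduction over the first half is $\mu'2^{2e/3}/4$, which eventually exceeds the initial distance. So the first half ends with $\Delta\le2\cdot2^{-e/12}$. For large $e$, Theorem 2 then applies to the second half. □

## 4. Necessity of Momentum

The functions in this section are maxima of two smooth convex functions on the plane. They satisfy the assumptions of both Examples 2.1 and 2.2 at the minimizer $\bar x=0$. Subgradients are always gradients of an active piece. We first show that no step size rule can replace momentum.

**Example 4.1 (Step Sizes Alone)** Put $m(t)=\frac18\tanh t$ and $h(t)=\int_0^t\frac{m(\tau)}{1-m(\tau)}\,d\tau$, and consider
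$$f(u,v)=|v|+h(u+|v|)=\max_\pm\{\pm v+h(u\pm v)\}.$$
The function $h$ is convex, with $h'(0)=0<h''(0)$. We claim that if $u_0<0$, then for *arbitrary* steps $s_k\ge0$ the plain subgradient method satisfies
$$|x_k|\ge\frac1{2(k+1/|u_0|)}\quad\text{for all }k.$$

Let $\psi(v)=\int_0^vm(\tau/2)\,d\tau$, which is even, convex and nonnegative. Put $\phi=\psi(v)-u$, and suppose $\phi>0$. By symmetry, assume that $v\ge0$ and that the piece with sign $+$ is used. With $t=u+v$, a step leads to $(u-\ell m(t),\,v-\ell)$ for some $\ell\ge0$. Thus
$$\phi^+=\psi(v-\ell)-u+\ell m(t).$$

If $t\ge v/2$, then $m(t)\ge\psi'(v)$, and convexity gives $\phi^+\ge\phi$.

Otherwise $v/2<-u\le\phi$. In this case $|t|\le\phi$, $0<v-2t\le2\phi$ and $\psi(v)\le2\phi\,m(\phi)$. The tangent to $\psi$ at $2t$ gives $\psi(v-\ell)\ge m(t)(v-\ell-2t)$. Hence
$$\phi^+\ge\phi-\psi(v)+m(t)(v-2t)\ge\phi\,(1-\tfrac12\tanh\phi).$$

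In both cases $\phi^+>0$ and $1/\phi^+\le1/\phi+1$. Since $\phi_0\ge|u_0|$ and $\phi_k\le2|x_k|$, the claim follows. □

We turn to the limits of momentum itself. Consider
$$f_{a,\lambda}(u,v)=\tfrac\lambda2u^2+|v|+av,\qquad a\in[-\tfrac12,\tfrac12],\quad\lambda\in[1,2],$$
with subgradient $(\lambda u,\,a+\operatorname{sgn}v)$, where $\operatorname{sgn}0=1$. The constants of these minimizers are uniform, so one schedule from Theorem 2 serves the whole family.

**Theorem 7** *Fix any schedule in $\mathbf R^2$ and any $v_0\in\mathbf R$. For almost every $(a,\lambda)$, and for every $u_0$ with at most one exception, the iterates (1) for $f_{a,\lambda}$ starting at $(u_0,v_0)$ satisfy:*

*(i) $\limsup_k|x_k|^{1/\sqrt k}>0$;*

*(ii) if $\beta_k\le1$ for all $k$, then $\limsup_kk^p|x_k|=\infty$ for every $p>2$.*

The proof uses a spectral description of the schedule. We may take $\beta_0=0$. The first coordinate has the form
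$$u_k=u_0\,p_k(\lambda)+(\text{a term independent of }u_0),$$
where $p_{-1}=p_0=1$ and
$$p_{k+1}=(1+\beta_k-s_k\lambda)p_k-\beta_kp_{k-1}.$$
Let $J$ be the $k\times k$ tridiagonal matrix, indexed by $0,\dots,k-1$, with
$$(Jz)_i=\frac{(1+\beta_i)z_i-z_{i+1}-\beta_iz_{i-1}}{s_i},\qquad z_k:=0 .$$
Expanding the determinant shows that $p_k(\lambda)=s_0\cdots s_{k-1}\det(J-\lambda\,\mathrm{Id})$. Note also that $p_k(0)=1$.

A *window* is an interval $I$ of indices, and $J_I$ is the corresponding principal submatrix. We can write
$$J_I=\operatorname{diag}\big((1+\beta_i)/s_i\big)(\mathrm{Id}-Q).$$
Here $Q$ is the transition matrix of a random walk that steps right from $i$ with probability $1/(1+\beta_i)$, steps left otherwise, and is killed on leaving $I$. The walk leaves $I$ almost surely. Hence $J_I$ is invertible and $J_I^{-1}$ has nonnegative entries.

We write $\log^-z=\max\{0,-\log z\}$.

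**Lemma 8** *Suppose that deleting $m$ of the indices $0,\dots,k-1$ leaves windows $I$ with $\sum_I\operatorname{tr}J_I^{-1}\le\tau$. Then, for an absolute constant $C$,*
$$\int_1^2\log^-|p_k(\lambda)|\,d\lambda\le C(m+\tau).$$

**Proof:** Replace each pair of opposite off-diagonal entries of $J$ by the square root of their product. The resulting symmetric matrix has the same characteristic polynomial as $J$, and the same holds for all corresponding principal submatrices. So the eigenvalues $t_1\le\dots\le t_k$ of $J$ are real. They are positive, by Gershgorin's theorem and $p_k(0)=1$.

Cauchy interlacing now gives $\sum_{i>m}1/t_i\le\tau$. The result follows from $p_k(\lambda)=\prod_i(1-\lambda/t_i)$ and the elementary bound
$$\int_1^2\log^-|1-\lambda/t|\,d\lambda\le C\min\{1,1/t\}\qquad(t>0).\quad\square$$

**Proof of Theorem 7:** Call a sequence $z_k$ *fast* if $|z_k|^{1/\sqrt k}\to0$ in case (i), or if $z_k=O(k^{-p})$ for some $p>2$ in case (ii). Fast sequences form a vector space. If two values of $u_0$ give fast iterates, then both $v_k=v_k(a)$ and $p_k(\lambda)$ are fast.

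It therefore suffices to assume that $E=\{a:v_k(a)\text{ is fast}\}$ has positive measure, and to prove that
$$\int_1^2\log^-|p_k(\lambda)|\,d\lambda=\begin{cases}o(\sqrt k)&\text{in case (i)},\\ o(\log k)&\text{in case (ii)}.\end{cases} \tag{13}$$
Indeed, Fatou's lemma then shows that $p_k(\lambda)$ is fast only for a null set of $\lambda$.

Let $\xi_i'$ be the second coordinate of $\xi_i$. The iteration reads
$$\frac{(1+\beta_i)v_i-v_{i+1}-\beta_iv_{i-1}}{s_i}=a+\operatorname{sgn}v_i-\xi_i'. \tag{14}$$

*Case (i).* By Egorov's theorem, $|v_k(a)|^{1/\sqrt k}\to0$ uniformly on a set $E'\subset E$ of measure $|E'|>0$.

Consider a window $I=\{j+1,\dots,j+l\}$ with $j\ge0$. Suppose $|v_i(a)|\le\epsilon$ for $j\le i\le j+l+1$ and all $a\in E'$. Solving (14) on $I$ gives
$$(v_i)_{i\in I}=J_I^{-1}\,(a+\operatorname{sgn}v_i-\xi_i')_{i\in I}+b,$$
where each entry of $b$ is a convex combination of $v_j$ and $v_{j+l+1}$.

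Fix a row of $J_I^{-1}$, with sum $g$. There are only $2^l$ sign patterns on $I$. So for every $a\in E'$, the number $ga$ lies within $2\epsilon$ of one of $2^l$ fixed numbers. Hence $g|E'|\le2^{l+2}\epsilon$. Since the entries of $J_I^{-1}$ are nonnegative,
$$\operatorname{tr}J_I^{-1}\le l\,2^{l+2}\epsilon/|E'|\le4^{l+1}\epsilon/|E'| .$$

Fix a positive integer $H$ and delete the indices $(Ht)^2$, for $t=0,1,\dots$. The window after $(Ht)^2$ has $l\le H^2(2t+1)$. For large $t$, uniform convergence allows $\epsilon=4^{-4H^2t}$. The traces therefore have a sum bounded independently of $k$. Lemma 8 bounds the integral in (13) by $C\sqrt k/H+O_H(1)$. Since $H$ is arbitrary, (13) follows.

*Case (ii).* Take distinct $a,a'\in E$ and subtract the two versions of (14). Since $|a-a'|\le1$, the right sides differ by at least $|a-a'|$. Since $\beta_i\le1$, it follows that $s_i=O(i^{-p})$ for some $p>2$.

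The entry $(J_I^{-1})_{ii}$ equals $s_i/(1+\beta_i)$ times the expected number of visits to $i$ by the walk started at $i$. This walk has nonnegative drift. So in a window of length $l$, it steps right and then exits without returning to $i$ with probability at least $1/((1+\beta_i)l)$. Hence $(J_I^{-1})_{ii}\le ls_i$.

Fix an integer $H\ge2$ and delete the indices $0$ and $H^t$, for $t=0,1,\dots$. The window after $H^t$ has trace $O(H^{t+1}H^{t(1-p)})$, which is summable in $t$. Lemma 8 bounds the integral in (13) by $C\log k/\log H+O_H(1)$. Again (13) follows. □

## 5. Concluding Remarks

An explicit subgradient method can exploit an active set without landing on it. At a gapped minimizer, a predetermined heavy ball schedule converges locally at the rate $e^{-c\sqrt k}$. The exponent is optimal among schedules, for bounds that hold at every iteration, and reaching it requires momentum coefficients larger than one. The active set need not be a manifold. It is enough to approach one of its balanced points, and the dither guarantees this.

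Three questions remain open. We have not shown that dither is necessary at degenerate minimizers. Theorem 7 does not exclude faster convergence along a subsequence. Finally, the slope gap can fail at degenerate minimizers of functions that are not piecewise smooth, such as $|x|-x_1+\frac12|x|^2$ on $\mathbf R^2$, and our upper bounds do not apply there.
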